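# Finite Idempotent Expansions and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Idempotent methods for switched linear-quadratic control represent the value function $V$ as a pointwise extremum of quadratic forms [10]. For deterministic problems in discrete time, finitely many forms suffice on a finite horizon [14]. McEneaney [11] and Kaise and McEneaney [9] extended the representation to stochastic problems, and Akian and Fodjo [1] combined it with simulation. With Gaussian noise, each term of the expansion is the cost of a strategy for responding to the noise. As [9] observes, there is a continuum of such strategies after a single time step, so the expansion is pruned to finitely many of its terms.

A large index set need not mean that many terms are required. We ask two questions about one given problem. When can its expansion be pruned to finitely many terms with no error at all? When it cannot, how fast does the error of the best $K$ terms decay? The closest earlier work is that of Gaubert, McEneaney and Qu [8]. They approximate a $C^2$ function on $\mathbb R^n$ by $K$ forms with one common Hessian, and find an error of order $K^{-2/n}$ provided that a Hessian determinant does not vanish identically. Here the Hessians vary from term to term, $V$ need not be $C^2$, and the rank of the corresponding matrix is what has to be determined.

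We treat a finite horizon, a compact action set, affine drift, quadratic costs, and a controlled diffusion coefficient that does not depend on the state. This includes the quadratic class of [9]. The terms are the costs of relaxed controls, and the answers concern selections of such terms.

- For possibly degenerate noise, a finite selection is exact on an open set only if open-loop controls are optimal there. If feedback has positive value at even one point of the set, the error of every $K$-term selection is at least $cK^{-2}$.
- For nondegenerate noise, the initial states at which a given control is optimal form an affine subspace, or the empty set. Let $d$ be the least codimension of such a subspace. If $d=0$, one open-loop term is exact everywhere. Otherwise the best $K$-term error is of exact order $K^{-2/d}$ on every bounded open set.

Thus the exponent is set by the number of coordinates of the initial state that one must know in order to choose an optimal strategy. We also give ways to find $d$ from the data. For the time-discrete scheme of [9] with finitely many actions and terminal forms, we characterize finite expansions in arbitrary quadratic forms.

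The proofs hold a strategy fixed and perturb the signal that it observes. Adapted shifts of the noise come from Bismut [2], and the backward equation for a random cost-to-go is of the type studied by Peng [13]. For a single terminal form, the Hessian of an optimal term is Peng's second-order adjoint [12], which Zhou [15] showed to bound the Hessian of $V$. Theorem 4.1 shows that, in the present class, equality forces open-loop optimality. The results for nondegenerate noise resemble the constant rank theorem of Caffarelli and Friedman [3], although $V$ is not assumed convex.

## II. Problem Definition and Expansion

Let $\mathcal Q$ be the space of real polynomials of degree at most two on $\mathbb R^n$. Following [9], we call its elements quadratic forms. The dynamics are

$$d\xi_s=(A(a_s)\xi_s+b(a_s))\,ds+\sigma(a_s)\,dB_s,\qquad \xi_0=x, \tag{1}$$

and the payoff to be minimized is

$$\mathbf E\Big[\int_0^T l(\xi_s,a_s)\,ds+\Psi(\xi_T)\Big]. \tag{2}$$

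We assume the following throughout.

(A1) The action set $\mathbb A$ is a compact metric space. The maps $A,b,\sigma$ are continuous, and $a\mapsto l(\cdot,a)$ is continuous into $\mathcal Q$.

(A2) $\Psi=\min_{g\in\mathcal G}g$ for a compact set $\mathcal G\subset\mathcal Q$.

In [9], $\mathbb A=U\times\mathcal M$, and $\mathcal G$ is the closure of the family $g_T(\cdot,z)$. We require no definiteness of the costs.

To make the expansion closed, we use relaxed controls. Let $\mathcal C$ be the convex hull of the tuples $(A(a),b(a),\sigma\sigma^T(a),l(\cdot,a))$. A *control* consists of

- a filtered probability space, satisfying the usual conditions, with an $n$-dimensional Brownian motion $B$;
- a progressively measurable process $(A_s,b_s,S_s,l_s)$ with values in $\mathcal C$;
- an $\mathcal F_T$-measurable $g\in\mathcal G$.

Put $\sigma_s=S_s^{1/2}$, and let $\xi$ solve (1) with these coefficients. The *term* of the control is the quadratic form

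$$\tau(x)=\mathbf E\Big[\int_0^T l_s(\xi_s)\,ds+g(\xi_T)\Big].$$

The set $\mathcal T$ of all terms is the *expansion*. A control, and its term, is *open-loop* if the coefficient process and $g$ are deterministic.

Let $V(t,x)$ be the infimum of the corresponding cost on $[t,T]$. We use the following standard facts [5], [7]. The function $V$ is the value function of (1), (2), it is continuous, and it grows at most quadratically. Every control satisfies

$$V(0,x)\le \mathbf E\Big[\int_0^t l_s(\xi_s)\,ds+V(t,\xi_t)\Big],\qquad 0\le t\le T. \tag{3}$$

We abbreviate $V(0,x)$ to $V(x)$ and write $V^o(x)$ for the infimum of the open-loop terms. The *value of feedback* is $V^o-V\ge0$.

*Lemma 2.1:* The set $\mathcal T$ and its subset of open-loop terms are compact.

*Proof:* This is the compactification argument of [5]. The coefficient paths lie in $L^2([0,T];\mathcal C)$, which is weakly compact and metrizable. The martingales $M=\int\sigma\,dB$ have tight laws and uniformly bounded moments. Hence any sequence of controls has a subsequence along which the coefficients, $M$ and $g$ converge jointly in law.

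The pathwise cost is a continuous function of these variables and is uniformly integrable, so the terms converge. In the limit, $M$ and $MM^T-\int S\,ds$ are martingales for the filtration generated by $M$ and the coefficients. Adjoin $g$ to $\mathcal F_T$, and represent $M$ as $\int S^{1/2}dB$ on an extension of the space. This gives a control with the limiting term. Deterministic coefficients and terminal forms have deterministic limits. ∎

Consequently $V=\min_{\tau\in\mathcal T}\tau$ is semiconcave, and $V^o$ is continuous. By Alexandrov's theorem, $V$ has a second-order Taylor expansion at almost every point.

The *contact set* of a term is

$$X(\tau)=\{x:\tau(x)=V(x)\}.$$

It consists of the initial states for which the control is optimal. A direction $e$ is *flat* at $x\in X(\tau)$ if

$$\liminf_{\lambda\to0}\lambda^{-2}(\tau-V)(x+\lambda e)=0.$$

If $V$ has a second-order expansion at $x$, then $\nabla^2\tau-\nabla^2V(x)$ is nonnegative definite, and its kernel is the set of flat directions.

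Throughout, $O$ is a nonempty bounded open set. The optimal pruning errors are

$$\mathcal E_K^1(O)=\inf\int_O\big(\min_{i\le K}\tau_i-V\big)\,dx,\qquad \mathcal E_K^\infty(O)=\inf\,\sup_O\big(\min_{i\le K}\tau_i-V\big),$$

with infima over $\tau_1,\dots,\tau_K\in\mathcal T$. Constants $c,C>0$ may depend on the problem and on $O$, but not on $K$.

## III. Perturbation of the Noise

Fix a control with term $\tau$. For $q\in\mathcal Q$ and $Z=(Z_1,\dots,Z_n)\in\mathcal Q^n$, set

$$\mathcal L_sq=(A_sx+b_s)\cdot\nabla q+\tfrac12\operatorname{tr}(S_s\nabla^2q),\qquad \operatorname{div}_sZ=\sum_{i}\sigma_{s,i}\cdot\nabla Z_i,$$

where $\sigma_{s,i}$ is the $i$th column of $\sigma_s$. Consider the backward equation

$$dJ_s=-\big[\mathcal L_sJ_s+l_s+\operatorname{div}_sZ_s\big]ds+Z_s\cdot dB_s+dL_s,\qquad J_T=g. \tag{4}$$

It is a linear equation with bounded coefficients in the finite-dimensional space $\mathcal Q$. It therefore has a unique square-integrable solution $(J,Z,L)$ in which $L$ is a martingale orthogonal to $B$ with $L_0=0$ [6, Section 5]. For an open-loop control, $Z=0$.

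Let $\dot\Phi_s=A_s\Phi_s$ with $\Phi_0=I$, and put $\Gamma_s=\Phi_s^{-1}\sigma_s$. The processes $\Phi,\Phi^{-1},\Gamma$ are bounded. Given the trajectory $\xi$ from $x$, expand

$$Z_s(\xi_s+\Phi_se)=Z_s^0+Z_s^1e+Z_s^2(e,e), \tag{5}$$

with $Z_s^2$ symmetric, bilinear and $\mathbb R^n$-valued. Since $\xi$ has all moments, $Z^0,Z^1,Z^2$ belong to $L^{3/2}(ds\otimes dP)$. Identities between processes are understood $ds\otimes dP$-almost everywhere.

We will use two perturbations.

*Shifted noise.* For bounded progressively measurable $\mu$, let $P^\mu$ be the Girsanov measure under which $\tilde B=B+\int\mu\,ds$ is a Brownian motion. The same coefficients and the same $g$, together with $(P^\mu,\tilde B)$, form a control. Call its term $\tau^\mu$. Its trajectory from $x+e_0$ is

$$\tilde\xi_s=\xi_s+\Phi_se_s,\qquad e_s=e_0+\int_0^s\Gamma_r\mu_r\,dr. \tag{6}$$

*Independent noise.* Adjoin an independent Brownian motion $B'$, and let $\xi'$ solve (1) from $x$ with the same coefficients and with $B'$ in place of $B$. Conditionally on the original sample point $\omega$, this is an open-loop control. Call its term $\tau^\omega$.

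*Proposition 3.1:* One has

$$\tau^\mu(x+e_0)=\tau(x+e_0)-\mathbf E^\mu\!\int_0^T\!\mu_s\cdot\big[Z_s^0+Z_s^1e_s+Z_s^2(e_s,e_s)\big]ds, \tag{7}$$

$$\mathbf E\,\tau^\omega(x)=\tau(x)-\mathbf E\int_0^T(\operatorname{div}_sZ_s)(\xi'_s)\,ds. \tag{8}$$

If $x\in X(\tau)$, then $J_t(\xi_t)=V(t,\xi_t)$ almost surely for each $t$.

*Proof:* Apply Itô's product rule to the coefficients of $J$ and the monomials in $\tilde\xi$. Their covariation cancels the divergence term in (4), leaving

$$d[J_s(\tilde\xi_s)]+l_s(\tilde\xi_s)\,ds=-\mu_s\cdot Z_s(\tilde\xi_s)\,ds+\big[Z_s+\sigma_s\nabla J_s\big](\tilde\xi_s)\cdot d\tilde B_s+dL_s(\tilde\xi_s). \tag{9}$$

The process $L$ remains a local martingale under $P^\mu$, because it is orthogonal to $B$. The Girsanov density and $\sup|\tilde\xi|$ have all moments. By the Hölder and Burkholder–Davis–Gundy inequalities, the last two terms of (9) therefore integrate to $P^\mu$-martingales.

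Taking $\mu=0$ gives $\mathbf EJ_0=\tau$. Since $P^\mu=P$ on $\mathcal F_0$, the general case gives (7). For $\xi'$ the covariation vanishes, so the divergence term survives and gives (8).

The same computation on $[t,T]$ identifies $J_t(x')$ with the conditional cost-to-go from $x'$. Conditioning a control on an event of $\mathcal F_t$ produces a control on $[t,T]$, so $J_t\ge V(t,\cdot)$ almost surely. Also,

$$\tau(x)=\mathbf E\Big[\int_0^tl_s(\xi_s)\,ds+J_t(\xi_t)\Big].$$

Comparison with (3) proves the last assertion. ∎

Since $\tau^\mu\ge V$, identity (7) yields the inequality on which the paper rests:

$$\mathbf E^\mu\!\int_0^T\!\mu_s\cdot\big[Z_s^0+Z_s^1e_s+Z_s^2(e_s,e_s)\big]ds\le(\tau-V)(x+e_0). \tag{10}$$

As $\sup|\mu|\to0$, the Girsanov density tends to $1$ in $L^3$. Hence $\mathbf E^\mu$ may be replaced by $\mathbf E$ in the leading order of (10). We extract three successive orders. Write $\epsilon_s^\nu=\int_0^s\Gamma_r\nu_r\,dr$, and let $\operatorname{sgn}v=v/|v|$ with $\operatorname{sgn}0=0$.

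*Lemma 3.2:* Let $x\in X(\tau)$.

(i) $Z^0=0$.

(ii) If $e$ is flat at $x$, then $Z^1e=0$.

(iii) Let $\mathcal N$ be a linear space of bounded progressively measurable processes, stable under multiplication by bounded progressively measurable scalars. If $Z^1\epsilon^\nu=0$ for all $\nu\in\mathcal N$, then $\nu'\cdot Z^2(\epsilon^\nu,\epsilon^\nu)=0$ for all $\nu,\nu'\in\mathcal N$.

*Proof:* (i) In (10), take $e_0=0$ and $\mu=\lambda\operatorname{sgn}Z^0$. Divide by $\lambda$ and let $\lambda\downarrow0$. This gives $\mathbf E\int|Z^0|\,ds\le0$.

(ii) Take $e_0=\lambda e$ and $\mu=\lambda\theta\nu$, where $\nu=\operatorname{sgn}(Z^1e)$ and $\theta>0$. Divide by $\lambda^2$, and let $\lambda\to0$ along a sequence that exhibits flatness. Then

$$\theta\,\mathbf E\int_0^T|Z_s^1e|\,ds+\theta^2\,\mathbf E\int_0^T\nu_s\cdot Z_s^1\epsilon_s^\nu\,ds\le0.$$

Divide by $\theta$ and let $\theta\downarrow0$.

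(iii) Take $e_0=0$ and $\mu=\lambda\nu$. The left side of (10) equals $\lambda^3(p(\nu)+o(1))$, where

$$p(\nu)=\mathbf E\int_0^T\nu_s\cdot Z_s^2(\epsilon_s^\nu,\epsilon_s^\nu)\,ds.$$

Both signs of $\lambda$ are allowed, so $p$ vanishes on $\mathcal N$.

Fix $t$, and evaluate $p$ at $\nu1_{[0,t]}+\theta\chi\nu'1_{(t,T]}$ for a bounded scalar process $\chi$. The coefficient of $\theta$ gives

$$\mathbf E\int_t^T\chi_s\,\nu_s'\cdot Z_s^2(\epsilon_t^\nu,\epsilon_t^\nu)\,ds=0.$$

Choosing $\chi_s$ to be the sign of the factor that follows it shows that this factor vanishes for almost every $s>t$. Let $t$ increase to $s$ through the rationals. ∎

## IV. Finite Expansions

No condition on the rank of $\sigma$ is imposed in this section.

*Theorem 4.1:* Assume (A1) and (A2), and let $\tau\in\mathcal T$.

(i) If $X(\tau)$ has positive Lebesgue measure, then $\tau$ is an open-loop term.

(ii) If every direction is flat at one point $x\in X(\tau)$, then $V^o(x)=V(x)$.

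*Proof:* (i) The set $X(\tau)$ is not contained in the zero set of a nonzero polynomial. It therefore contains finitely many points at which the values determine any element of $\mathcal Q$. By Lemma 3.2(i), $Z_s$ vanishes along the trajectories from all these points. The map $x\mapsto\xi_s$ is an affine bijection, so $Z=0$.

Now (8) gives $\mathbf E\tau^\omega=\tau$. At each chosen point we have $\tau^\omega\ge V=\tau$, so equality holds almost surely. Hence $\tau^\omega=\tau$ for almost every $\omega$.

(ii) By Lemma 3.2(ii), $Z^1=0$. Apply Lemma 3.2(iii) with $\mathcal N$ the space of all bounded progressively measurable processes. For $\nu=\Gamma^Tv$ with $v\in\mathbb R^n$, we have

$$\epsilon_s^\nu=G_sv,\qquad G_s=\int_0^s\Gamma_r\Gamma_r^T\,dr.$$

Letting $v$ range over a countable dense set and polarizing, we find that $Z_s^2$ vanishes on $R_s\times R_s$, where $R_s$ is the range of $G_s$.

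The subspace $R_s$ increases with $s$, is left-continuous, and changes at most $n$ times. If $v\perp R_s$, then $\Gamma_r^Tv=0$ for almost every $r\le s$. Applying this on each interval of constancy shows that the columns of $\Gamma_s$ lie in $R_s$ for almost every $s$.

Let $\Pi_s$ be the orthogonal projection onto $R_s$, and put $y_s=\int_0^s\Gamma_r(dB'_r-dB_r)$. Then $y_s=\int_0^s\Pi_r\,dy_r$. The left-endpoint Riemann sums of this integral lie in $R_s$ and converge in probability, so $y_s\in R_s$ almost surely.

Finally, $\xi'_s=\xi_s+\Phi_sy_s$. Differentiating (5), with $\Gamma_{s,i}$ the $i$th column of $\Gamma_s$, gives

$$(\operatorname{div}_sZ_s)(\xi'_s)=\sum_i\big[Z_s^1\Gamma_{s,i}+2Z_s^2(\Gamma_{s,i},y_s)\big]_i=0.$$

By (8), $V^o(x)\le\mathbf E\tau^\omega(x)=\tau(x)=V(x)$. ∎

The next lemma converts a lack of flat directions into a bound on pruning. The terms selected in a pruning need not touch $V$ anywhere, so compactness of $\mathcal T$ is needed.

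*Lemma 4.2:* Let $r\ge1$, and let $D\subset O$ have positive measure. Suppose that $V$ has a second-order expansion at every $x\in D$, and that $\nabla^2\tau-\nabla^2V(x)$ has rank at least $r$ whenever $x\in D\cap X(\tau)$. Then $\mathcal E_K^1(O)\ge cK^{-2/r}$ for all $K$.

*Proof:* By compactness, each $x\in D$ admits an $\eta>0$ with the following property: the $r$th largest eigenvalue of $\nabla^2\tau-\nabla^2V(x)$ is at least $4\eta$ for every term with $(\tau-V)(x)<\eta$.

Splitting $D$ into countably many measurable pieces, we find a subset $D'$ of positive measure and constants $\eta,\rho>0$ such that

- the preceding property holds on $D'$ with this $\eta$;
- $D'$ has diameter at most $\rho$, and $\nabla^2V$ varies by at most $\eta$ on $D'$;
- at each point of $D'$, the second-order Taylor remainder of $V$ is at most $\eta|e|^2/2$ in absolute value for $|e|\le\rho$.

Fix a term $\tau$ and $0<\varepsilon<\min(\eta,\rho^2)$. Put $f=\tau-V\ge0$ and $D_\tau=\{x\in D':f(x)\le\varepsilon\}$. If $D_\tau$ is nonempty, there is an $r$-dimensional subspace $F$ on which $\nabla^2f(x)\ge3\eta I$ for all $x\in D'$.

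For $x\in D_\tau$ and $|e|\le\rho$, we have $0\le\varepsilon+\nabla f(x)\cdot e+C|e|^2$. Taking $|e|=\sqrt\varepsilon$ gives $|\nabla f(x)|\le C\sqrt\varepsilon$. If also $x+e\in D_\tau$ with $e\in F$, then

$$\varepsilon\ge f(x+e)\ge-C\sqrt\varepsilon\,|e|+\eta|e|^2,$$

so $|e|\le C\sqrt\varepsilon$. By Fubini's theorem, $|D_\tau|\le C\varepsilon^{r/2}$, with $C$ independent of $\tau$.

Take $\varepsilon=c_1K^{-2/r}$ with $c_1$ small. Any $K$ of the sets $D_\tau$ then cover at most half of $D'$, and the error exceeds $\varepsilon$ on the rest. ∎

*Theorem 4.3:* Assume (A1) and (A2).

(i) $V$ equals a minimum of $K$ terms on $O$ if and only if it equals a minimum of $K$ open-loop terms on $O$.

(ii) If $V(x)<V^o(x)$ for some $x\in O$, then $\mathcal E_K^1(O)\ge cK^{-2}$ for all $K$.

*Proof:* (i) Discard the terms whose contact sets are null. The remaining contact sets are closed and cover almost all of $O$, so they cover $O$. Their terms are open-loop by Theorem 4.1(i).

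(ii) By continuity, $V<V^o$ on an open subset of $O$. At almost every point of that subset, Theorem 4.1(ii) shows that Lemma 4.2 applies with $r=1$. ∎

## V. Nondegenerate Noise

We now add the following condition.

(A3) $\sigma\sigma^T(a)$ is positive definite for every $a\in\mathbb A$.

Then $\Gamma^{-1}$ is bounded for every control, and a shift of the noise can remove any initial offset in an arbitrarily short time. For $v\in\mathbb R^n$ and $0<\delta<T$, put

$$\mu_s^{v,\delta}=-\delta^{-1}\Gamma_s^{-1}v\,1_{[0,\delta]}(s),\qquad \tau^{v,\delta}=\tau^{\mu^{v,\delta}}.$$

*Lemma 5.1:* If $x\in X(\tau)$, then $\tau^{v,\delta}(x+v)\to V(x+v)$ as $\delta\downarrow0$.

*Proof:* By (6), the perturbed trajectory from $x+v$ satisfies $\tilde\xi_\delta=\xi_\delta$. Integrate (9) over $[\delta,T]$, where $\mu=0$. The identity $J_\delta(\xi_\delta)=V(\delta,\xi_\delta)$ holds under the equivalent measure $P^\mu$ as well, so

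$$\tau^{v,\delta}(x+v)=\mathbf E^\mu\Big[\int_0^\delta l_s(\tilde\xi_s)\,ds+V(\delta,\tilde\xi_\delta)\Big].$$

Under $P^\mu$, the process $\tilde\xi$ is driven by a Brownian motion and has coefficients in $\mathcal C$. Its moment bounds therefore do not depend on $\delta$, and $\mathbf E^\mu|\tilde\xi_\delta-x-v|^4\to0$. The claim follows from the continuity and quadratic growth of $V$. ∎

*Theorem 5.2:* Assume (A1)–(A3), and let $\tau\in\mathcal T$ and $x\in X(\tau)$.

(i) $X(\tau)$ is an affine subspace, and $X(\tau)-x$ is exactly the set of flat directions at $x$.

(ii) For every $v\in\mathbb R^n$, some term $\tau'$ satisfies $X(\tau')\supset X(\tau)+v$.

*Proof:* (i) Fix $e$, and define the scalar processes

$$k^1=(\Gamma^{-1}e)\cdot Z^1e,\qquad k^2=(\Gamma^{-1}e)\cdot Z^2(e,e).$$

Suppose first that $k^1=k^2=0$. Take $e_0=v=\lambda e$ and $\mu=\mu^{v,\delta}$. Then $e_s$ remains a multiple of $e$, and $\mu_s$ is a multiple of $\Gamma_s^{-1}e$. Since $Z^0=0$, the integrand in (7) vanishes, and $\tau(x+v)=\tau^{v,\delta}(x+v)$. Lemma 5.1 now gives

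$$k^1=k^2=0\quad\Longrightarrow\quad x+\mathbb Re\subset X(\tau). \tag{11}$$

Next suppose that $e$ is flat. Lemma 3.2(ii) gives $Z^1e=0$, hence $k^1=0$. Apply Lemma 3.2(iii) to the space of processes $\chi\Gamma^{-1}e$ with $\chi$ scalar, taking $\nu=\nu'=\Gamma^{-1}e$. Since $\epsilon_s^\nu=se$, this gives $k^2=0$. So (11) applies.

Finally suppose that $x+e\in X(\tau)$. Lemma 3.2(i), applied at both $x$ and $x+e$, gives $k^1+k^2=0$. Take $\mu=\lambda\chi\Gamma^{-1}e$ for a bounded scalar process $\chi$, and put $\rho_s=\int_0^s\chi_r\,dr$. The integrand in (10) is

$$\lambda^2\chi\rho\,(1-\lambda\rho)\,k^1\quad\text{if }e_0=0,\qquad\qquad-\lambda^2\chi\rho\,(1+\lambda\rho)\,k^1\quad\text{if }e_0=e.$$

The right side of (10) is zero in both cases. Letting $\lambda\to0$ gives $\mathbf E\int_0^T\chi\rho\,k^1ds=0$ for every $\chi$.

Choose $\chi=1_{[0,t]}+\theta\operatorname{sgn}(k^1)1_{(t,T]}$. The coefficient of $\theta$ is $t\,\mathbf E\int_t^T|k^1|\,ds$, which must vanish for every $t$. Hence $k^1=k^2=0$, and (11) applies again.

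Thus $X(\tau)$ contains the line through any two of its points, and so it is affine. It contains the line through $x$ in each flat direction. Conversely, every direction parallel to $X(\tau)$ is flat.

(ii) The terms $\tau^{v,\delta}$ do not depend on $x$. By Lemma 2.1 they have a limit point $\tau'\in\mathcal T$ as $\delta\downarrow0$. By Lemma 5.1, $\tau'=V$ on $X(\tau)+v$. ∎

Define

$$d=\min\{\operatorname{codim}X(\tau):\tau\in\mathcal T,\ X(\tau)\ne\emptyset\}.$$

By Theorem 5.2, an optimal strategy can be chosen from $d$ linear functions of the initial state, and from no fewer.

*Theorem 5.3:* Assume (A1)–(A3). The following are equivalent:

(a) $d=0$;

(b) finitely many terms represent $V$ exactly on some nonempty open set;

(c) $V^o(x)=V(x)$ at some point $x$;

(d) one open-loop term equals $V$ on all of $\mathbb R^n$.

If these fail, then for every nonempty bounded open $O$ and all $K$,

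$$cK^{-2/d}\le\mathcal E_K^1(O)\le|O|\,\mathcal E_K^\infty(O)\le CK^{-2/d}. \tag{12}$$

*Proof:* An affine subspace of positive measure is all of $\mathbb R^n$, so (b) implies (a). Theorem 4.1(i) shows that (a) implies (d), and (d) implies (b) and (c). Under (c), Lemma 2.1 provides an open-loop control that is optimal at $x$. It has $Z=0$, so (11) holds for every $e$, which gives (a).

Let $d\ge1$. At a point $x\in X(\tau)$ where $V$ has a second-order expansion, Theorem 5.2(i) identifies the kernel of $\nabla^2\tau-\nabla^2V(x)$ with $X(\tau)-x$. This matrix therefore has rank at least $d$, and Lemma 4.2 gives the lower bound.

For the upper bound, let $F$ be the linear subspace parallel to a contact set of codimension $d$. By Theorem 5.2(ii), for each $y\in F^\perp$ there is a term $\tau_y$ equal to $V$ on $y+F$.

The difference $\tau_{y'}-\tau_y$ is nonnegative on $y+F$ and nonpositive on $y'+F$. Its Hessian therefore vanishes on $F$. On $y+F$, the function $\tau_{y'}-V=\tau_{y'}-\tau_y$ is then affine and nonnegative, hence constant. This holds for every $y$, so $\tau_{y'}-V$ is invariant under translation by $F$. It suffices to control the error on the projection of $O$ onto $F^\perp$.

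For this we use the net argument of Dudley [4]. Choose $\Lambda$ so that $\tau-\Lambda|\cdot|^2$ is concave for every term. On $F^\perp$, put $W=V-\Lambda|\cdot|^2$, and let $p_y$ be the gradient of $\tau_y-\Lambda|\cdot|^2$ at $y$. Then $p_y$ is a supergradient of $W$ at $y$, and

$$(\tau_{y'}-V)(y)\le W(y')+p_{y'}\cdot(y-y')-W(y)\le(p_{y'}-p_y)\cdot(y-y').$$

The last expression is at most $\frac14|(y-p_y)-(y'-p_{y'})|^2$. As $y$ ranges over the projection of $O$, the points $y-p_y$ form a bounded subset of a $d$-dimensional space. At most $K$ of them form a $CK^{-1/d}$-net, and the corresponding terms have error at most $CK^{-2/d}$. ∎

The integer $d$ can often be read from the data.

*Corollary 5.4:* Assume (A1)–(A3).

(i) Let $\kappa(x)$ be the largest dimension of an affine subspace through $x$ on which some $g\in\mathcal G$ equals $\Psi$. Then $d\ge n-\min_x\kappa(x)$.

(ii) Suppose that $A(a)=A$, $\nabla^2l(\cdot,a)=Q$ and $\nabla^2g=Q_T$ do not depend on $a$ or $g$. Let $-\dot H=A^TH+HA+Q$ with $H_T=Q_T$. Then $d$ is the dimension of the span of the vectors

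$$e^{sA^T}\big[H_s(b(a)-b(a'))+\nabla l(0,a)-\nabla l(0,a')\big],\qquad e^{TA^T}\big[\nabla g(0)-\nabla g'(0)\big],$$

over $s\in[0,T]$, $a,a'\in\mathbb A$ and $g,g'\in\mathcal G$.

*Proof:* (i) Take a control that is optimal on $x+F$, where $\dim F=n-d$. Apply Proposition 3.1 at $t=T$ to a countable dense subset of $x+F$. Almost surely, $g=\Psi$ on $\xi_T+\Phi_TF$, so $\kappa(\xi_T)\ge n-d$. The set $\{\kappa\ge n-d\}$ is closed, by compactness of $\mathcal G$ and of the Grassmannian. It remains to show that $\xi_T$ has full support.

Given $x^*$, choose $R$ so that $P(\sup_s|\xi_s|\le R)>1/2$. Put $v=\Phi_{T-\delta}^{-1}(\xi_{T-\delta}-x^*)$ when $|\xi_{T-\delta}|\le R$, and $v=0$ otherwise. Take $\mu=\delta^{-1}\Gamma^{-1}v\,1_{(T-\delta,T]}$ and $e_0=0$, so that $\xi_T=\tilde\xi_T-\Phi_Tv$. As $\delta\downarrow0$, the increment $\tilde\xi_T-\xi_{T-\delta}$ tends to zero in $P^\mu$-probability. Hence, for small $\delta$, any given neighborhood of $x^*$ contains $\xi_T$ with positive $P^\mu$-probability, and so with positive $P$-probability.

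(ii) All terms have Hessian $H_0$, and variation of constants gives

$$\nabla\tau(0)=\mathbf E\Big[\int_0^Te^{sA^T}\big(H_sb_s+\nabla l_s(0)\big)ds+e^{TA^T}\nabla g(0)\Big].$$

The differences $\nabla\tau'(0)-\nabla\tau(0)$ lie in the stated span. They generate it, as one sees by changing an open-loop action on a short interval or by changing $g$.

If $\tau=V$ on a line with direction $e$, then every $\tau'-\tau$ is affine and nonnegative on that line. So $e$ is orthogonal to the span. Conversely, if $e$ is orthogonal to the span, every $\tau'-\tau$ is invariant along $e$, and so is every contact set. ∎

For example, let $\Psi(x)=\min\{|x|^2,\,2|x|^2-1\}$, with $\mathcal G$ consisting of these two forms. Then $\kappa(0)=0$. Hence $d=n$ for every choice of dynamics and running cost satisfying (A1) and (A3). Accuracy $\varepsilon$ then requires a number of terms of order $\varepsilon^{-n/2}$, although the terminal cost has only two.

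For a second example, take $d\xi=dB$, $l=0$ and $\Psi=\min_j|x-x_j|^2$. By part (ii), $d$ is the dimension of the affine hull of the points $x_j$. Thus every value of $d$ occurs, and the exponent in Theorem 4.3(ii) cannot be improved.

## VI. The Time-Discrete Expansion

The scheme of [9] uses $\Delta=T/N$, $V_N^N=\Psi$ and

$$V_k^N(x)=\min_{a\in\mathbb A}\Big\{\Delta\,l(x,a)+\mathbf E\,V_{k+1}^N\big(x+\Delta(A(a)x+b(a))+\sigma(a)w\big)\Big\},$$

where $w$ is normal with covariance $\Delta I$. Each form in its expansion is the cost of a strategy based on past increments of the noise.

Holding the actions of such a strategy constant between grid times defines a control. Since the diffusion coefficient does not depend on the state, the Euler approximation has strong order one, uniformly in the strategy. Since $l$ is quadratic, the quadrature error in the cost has expectation of order $\Delta$. Each discrete form at time $0$ is therefore within $C\Delta$ of a term of $\mathcal T$.

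It follows that our lower bounds apply to this scheme, however the pruning is done. Suppose that the minimum of $K$ of its forms approximates $V$ uniformly on $O$ to within $\varepsilon\ge\Delta$. If feedback has value somewhere in $O$, then $K\ge c\varepsilon^{-1/2}$. If in addition (A3) holds, then $K\ge c\varepsilon^{-d/2}$.

With finitely many actions, the exactness criterion extends to forms that do not belong to the expansion.

*Proposition 6.1:* Let $\mathbb A$ and $\mathcal G$ be finite, and let every $I+\Delta A(a)$ be invertible. If $V_k^N$ agrees with some $q\in\mathcal Q$ on a nonempty open set, then $q$ is the cost of a deterministic sequence of actions and a deterministic terminal form. Consequently, $V_k^N$ is a minimum of finitely many quadratic forms if and only if such open-loop choices are optimal from every state.

*Proof:* We use backward induction. At $k=N$, some $g\in\mathcal G$ agrees with $q$ on a smaller open set, so $q=g$.

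Let $k<N$. On a smaller open set, one action $a$ attains the minimum. Write $\sigma=\sigma(a)$. The affine map in the scheme is invertible, and Gaussian averaging is a bijection of $\mathcal Q$. Hence there are $q'\in\mathcal Q$ and a nonempty open set $O'$ such that

$$\mathbf E\,(V_{k+1}^N-q')(y+\sigma w)=0,\qquad y\in O'.$$

Here $q'$ is the form that one step with action $a$ carries to $q$.

On each translate of the range of $\sigma$, the left side is real analytic, so it vanishes on every translate that meets $O'$. Gaussian convolution is injective on continuous functions of polynomial growth. Thus $V_{k+1}^N=q'$ on the open set $O'+\operatorname{ran}\sigma$. By induction, $q'$ is an open-loop cost, and prefixing $a$ shows that $q$ is one too.

If $V_k^N$ is a finite minimum of forms, the points near which it equals one of them are dense. By continuity, it equals the open-loop value everywhere. The converse holds because there are only finitely many open-loop choices. ∎

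Under (A1)–(A3) alone, the restriction to terms of the expansion cannot be dropped. Take $n=1$, $d\xi=dB$, $\mathcal G=\{0\}$ and

$$l(x,a)=(x\cos a-\sin a)^2,\qquad |a|\le\pi/2.$$

The feedback $a=\arctan\xi$ gives $V=0$, which is itself a quadratic form. Every open-loop control has positive cost, however, so $d=1$ and no finite selection of terms is exact.

Lastly, the constants in (12) depend on the problem, and the proof does not provide an efficient way to select the terms. Finding the exact order for degenerate noise, beyond the bound of Theorem 4.3, remains open.
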